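\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}[1]{\mathbb{E}\left[\,#1\,\right]}
\newcommand{\intd}[1]{\,\mathrm{d}#1}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Short Proof of a Large Deviation Inequality for $\beta$-mixing Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of \cite{krebs2017} for the Laplace transform of $\sum_k f(X_k,X_t)$, where $t$ is fixed and $X$ is stationary and exponentially $\beta$-mixing. The proof consists of a second-order Taylor estimate and one doubling recursion. It uses no earlier exponential inequality, and it removes the upper restriction on the Laplace parameter.
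\end{abstract}

\section{Introduction}\label{SecIntro}

This note is concerned with the Laplace transform
\begin{align}\label{EqLaplace}
\E{\exp\left(\gamma\int_0^A f(X_{\floor{s}},X_{\floor{t}})\intd{s}\right)},\qquad t\text{ fixed}.
\end{align}
Here $\{X_k:k\in\Z\}$ is a stationary process with $\beta(n)\le\kappa_0e^{-\kappa_1n}$, and $f$ is bounded by $B$ and centered in its first argument. The main result of \cite{krebs2017}, Theorem 3.2 there, bounds \eqref{EqLaplace} by
\begin{align}\label{EqKrebs}
3\kappa_0\exp\left(-\frac{\kappa_1A}{4\log A}\right)+\exp\left(C\gamma^2B^2A\log A+\frac{\gamma BA}{\log A}\right),\qquad C=C(\kappa_0,\kappa_1),
\end{align}
for $A\ge14\vee(2\kappa_1)$ and $0<\gamma B\le\frac{1\wedge\kappa_1}{2}\wedge\frac{\kappa_1}{4\log A}$. We derive this bound from the definition of $\beta$-mixing, for all $A\ge14$ and all $\gamma>0$.

For independent summands such estimates are classical, see \cite{hoeffding1963}. \cite{merlevede2009} treat bounded sequences which are exponentially strong mixing. Their results do not apply directly to \eqref{EqLaplace}, because every summand contains $X_t$. The only proof of \eqref{EqKrebs} known to us has three layers. First, \cite{krebs2017} removes a window around $t$, replaces $X_t$ by an independent copy and separates the two remaining intervals with an inequality of \cite{ibragimov1962}. Second, each interval is handled by Lemma 10 of \cite{merlevede2009}, whose proof descends through a Cantor-type construction to intervals of length of order $(\gamma B)^{-2}$. Third, these intervals are handled by their Lemma 8, which combines alternating blocks, the Cauchy--Schwarz inequality, Ibragimov's inequality and a Taylor estimate.

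Two observations make the first layer and the blocking argument of the third unnecessary. Let $B=1$.
\begin{itemize}
\item[(i)] The class of functions $f$ under consideration is closed under freezing the second argument. Hence the supremum of the Laplace transform over all $f$, all $t$ and all intervals of a given length satisfies a doubling recursion of its own. At each cut, $X_t$ just stays with the half on its side.
\item[(ii)] If the gap at each cut is widened by a term of order $\log(1/\gamma)$, the recursion runs down to the length $1/\gamma$, where Taylor's formula applies at once. There are about $\gamma A$ cuts, so for $\gamma A\ge1$ the widening contributes only a term of order $\gamma^2A\log(1/\gamma)\le\gamma^2A\log A$ to the exponent.
\end{itemize}
The remaining ideas are borrowed. Halving an interval across a gap proportional to $\gamma$ times its length, bounding the gap trivially and working in continuous time all come from \cite{merlevede2009}, as does the Taylor estimate. Related subadditivity and doubling arguments occur in \cite{bryc1996} and \cite{tsirelson2008}. The use of total variation to freeze $X_t$ is taken from \cite{krebs2017}. Our second moment estimate follows the pattern of those of \cite{yoshihara1976} for $U$-statistics.

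Section~\ref{SecDef} fixes the notation. Section~\ref{SecMain} contains the theorem and its complete proof. In Section~\ref{SecTail} we deduce the large deviation inequality.

\section{Definitions and Notation}\label{SecDef}

Throughout, $X=\{X_k:k\in\Z\}$ is a stationary process on $(\Omega,\mathcal A,\p)$ with values in an arbitrary measurable space $(S,\mathfrak S)$. For background on mixing conditions we refer to \cite{bradley2005}.

\begin{definition}[$\beta$-mixing coefficient]\label{DefBeta}
For an integer $n\ge0$ put
\[
\beta(n)=\frac12\sup\sum_{i,j}\big|\p(U_i\cap V_j)-\p(U_i)\p(V_j)\big|\in[0,1].
\]
The supremum runs over $k\in\Z$ and over finite partitions $(U_i)$ and $(V_j)$ of $\Omega$ with $U_i\in\sigma(X_l:l\le k)$ and $V_j\in\sigma(X_l:l\ge k+n)$.
\end{definition}

For real $s$ and $d\ge0$ we set $X_s=X_{\floor{s}}$ and $\beta(d)=\beta(\floor{d})$. The length of an interval $I$ is $|I|$. For a bounded set $F\subset\R$, we write $X_F$ for the finite vector of those $X_k$ with $k=\floor{s}$ for some $s\in F$. Two sets are \emph{$d$-separated} if, for some $m\in\R$, one of them lies in $(-\infty,m]$ and the other in $[m+d,\infty)$.

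\section{Exponential inequalities for \texorpdfstring{$\beta$}{beta}-mixing processes}\label{SecMain}

Mixing enters only through the standard description of $\beta$ as a total variation distance, compare Lemma 1 of \cite{yoshihara1976} and Proposition 3.1 of \cite{krebs2017}. We include its proof.

\begin{proposition}\label{PropTV}
Let $F,G\subset\R$ be bounded and $d$-separated, and let $h$ be bounded and measurable. Then
\[
\E{h(X_F,X_G)}\le\E{\E{h(u,X_G)}\big|_{u=X_F}}+2\beta(d)\norm{h}_\infty .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{PropTV}]
The signed measure $\nu=\p_{(X_F,X_G)}-\p_{X_F}\otimes\p_{X_G}$ has total mass zero. A finite union $E$ of measurable rectangles is a union of cells of a product of two finite partitions. As $\floor{m+d}\ge\floor{m}+\floor{d}$, Definition~\ref{DefBeta} gives $2\nu(E)=\nu(E)-\nu(E^c)\le2\beta(d)$. By the monotone class theorem this holds for all measurable $E$. Hence the positive and negative parts of $\nu$ each have mass at most $\beta(d)$, and $\int h\intd{\nu}\le2\beta(d)\norm{h}_\infty$. By Fubini's theorem, this is the claim.
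\end{proof}

We come to the main theorem. The choice $I=(0,A]$ gives the bound \eqref{EqKrebs}.

\begin{theorem}\label{ThmMain}
Suppose that $\beta(n)\le\kappa_0e^{-\kappa_1n}$ for all integers $n\ge1$, where $\kappa_0\ge0$ and $\kappa_1>0$. Put
\[
K=2(1\vee\kappa_0)e^{\kappa_1}\quad\text{and}\quad C=1+9K/\kappa_1 .
\]
Let $B>0$ and let $f\colon S\times S\to[-B,B]$ be measurable with $\E{f(X_0,x)}=0$ for $\p_{X_0}$-almost all $x$. Then for every interval $I$ of length $A\ge14$, every $t\in\R$ and every $\gamma>0$,
\begin{align}\label{EqMain}
\E{e^{\gamma\int_If(X_s,X_t)\intd{s}}}\le2\kappa_0\exp\left(-\frac{\kappa_1A}{4\log A}\right)+\exp\left(C\gamma^2B^2A\log A+\frac{\gamma BA}{\log A}\right).
\end{align}
If $\gamma BA\ge1$, the left-hand side is at most $\exp(C\gamma^2B^2A\log A)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Call a measurable function $f\colon S\times S\to[-1,1]$ \emph{admissible} if $\E{f(X_0,x)}=0$ for every $x$. We may assume that $B=1$ and that $f$ is admissible: rescale, and set $f(\cdot,x)=0$ on the exceptional null set, which $X_t$ avoids almost surely. Write $Z_s=f(X_s,X_t)$, and $T_I=\int_IZ_s\intd{s}$ for any bounded interval $I$. By the choice of $K$, we have $2\beta(d)\le Ke^{-\kappa_1d}$ for all real $d\ge0$.

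\medskip\noindent
\emph{Step 1: short intervals.} Proposition~\ref{PropTV} gives
\begin{align}\label{EqMoments}
\E{Z_s}\le2\beta(|s-t|)\quad\text{and}\quad\E{Z_rZ_s}\le2\beta(|s-r|/2).
\end{align}
For the first bound take $F=\{t\}$ and $G=\{s\}$. For the second, assume by symmetry that $|t-r|\le|t-s|$, and take the $|s-r|/2$-separated sets $F=\{r,t\}$ and $G=\{s\}$. In both cases the inner expectation vanishes because $f$ is admissible.

Integrating \eqref{EqMoments}, we get $\E{T_I}\le2K/\kappa_1$ and $\E{T_I^2}\le4K|I|/\kappa_1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that
\begin{align}\label{EqShort}
\E{e^{\gamma T_I}}\le1+\gamma\,\E{T_I}+\frac{4K}{\kappa_1}\gamma^2|I|\le1+\frac{6K}{\kappa_1}\gamma\qquad\text{if }|I|\le1/\gamma .
\end{align}

\medskip\noindent
\emph{Step 2: doubling.} Fix $0<\gamma\le1$. Let $L(a)$ be the supremum of $\log\E{e^{\gamma T_I}}$ over all admissible $f$, all $t\in\R$ and all intervals with $|I|\le a$. Then $L$ is nondecreasing and $0\le L(a)\le\gamma a$. If $f$ is admissible, so is $(y,z)\mapsto f(y,x)$ for each fixed $x$. Therefore
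\begin{align}\label{EqFrozen}
\E{e^{\gamma\int_Jf(X_s,x)\intd{s}}}\le e^{L(a)}\qquad\text{for all }x\in S\text{ and all intervals with }|J|\le a .
\end{align}

Let $I$ have length at most $2a$ and midpoint $m$, and let $d>0$. Let $H$ be the half of $I$ on the same side of $m$ as $t$ (either half if $t=m$). Let $J$ be the possibly empty part of the other half at distance at least $d$ from $m$. Then $T_I\le T_H+T_J+d$, and the sets $F=H\cup\{t\}$ and $G=J$ are $d$-separated. Apply Proposition~\ref{PropTV} to $e^{\gamma T_H}e^{\gamma T_J}$, which is at most $e^{2\gamma a}$. Fixing $X_F$ fixes both $T_H$ and $X_t$, so by \eqref{EqFrozen} the inner expectation is at most $e^{\gamma T_H}e^{L(a)}$. Consequently,
\[
\E{e^{\gamma T_I}}\le e^{\gamma d}\left(e^{2L(a)}+Ke^{2\gamma a-\kappa_1d}\right).
\]
Choose $d=(2\gamma a+\log(K/\gamma))/\kappa_1$. The bracket then equals $e^{2L(a)}+\gamma\le e^{2L(a)+\gamma}$, and taking the supremum yields
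\[
L(2a)\le2L(a)+\frac{2\gamma^2a}{\kappa_1}+\gamma R,\qquad\text{where }R=1+\frac{\log(K/\gamma)}{\kappa_1}.
\]
In other words, $(L(a)+\gamma R)/a$ increases by at most $\gamma^2/\kappa_1$ when $a$ is doubled. By \eqref{EqShort}, its value at $a=1/\gamma$ is at most $\gamma^2(6K/\kappa_1+R)$. Using $\log K\le K$, we obtain
\begin{align}\label{EqLong}
L(a)\le\gamma^2a\left(1+\frac{7K+\log(1/\gamma)+j}{\kappa_1}\right)\qquad\text{for }a=2^j/\gamma,\quad j=0,1,2,\dots
\end{align}

\medskip\noindent
\emph{Step 3: conclusion.} Let $|I|=A\ge14$. If $1/A\le\gamma\le1$, choose $j\ge0$ with $A\le2^j/\gamma<2A$. Then $\log(1/\gamma)+j\le\log_2(2A)\le2\log A$. As $K\ge2$ and $\log A\ge2$, \eqref{EqLong} gives
\[
\log\E{e^{\gamma T_I}}\le2\gamma^2A\left(1+\frac{7K+2\log A}{\kappa_1}\right)\le C\gamma^2A\log A .
\]
For $\gamma>1$ the same bound is immediate from $T_I\le A$.

Finally, let $\gamma<1/A$ and put $D=A/\log A$, so that $D>4$. If $|s-t|\ge D/2$, then $\floor{|s-t|}\ge D/4$, and \eqref{EqMoments} gives $\E{Z_s}\le2\kappa_0e^{-\kappa_1D/4}$. The remaining $s$ form an interval of length $D$, on which $Z_s\le1$. Hence the first inequality in \eqref{EqShort} yields
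\[
\E{e^{\gamma T_I}}\le2\kappa_0e^{-\kappa_1D/4}+1+\gamma D+C\gamma^2A,
\]
and \eqref{EqMain} follows from $1+y\le e^y$.
\end{proof}

\section{An application to large deviation probabilities}\label{SecTail}

Because $\gamma$ is unrestricted in Theorem~\ref{ThmMain}, it can be optimized freely in Markov's inequality.

\begin{corollary}\label{CorTail}
Let $X$, $f$ and $C$ be as in Theorem~\ref{ThmMain}. Then for all $n\ge14$, $t\in\Z$ and $\epsilon>0$,
\[
\p\left(n^{-1}\left|\sum_{k=1}^nf(X_k,X_t)\right|\ge\epsilon\right)\le6\exp\left(-\frac{\epsilon^2n}{4CB^2\log n}\right).
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{CorTail}]
The sum equals $T=\int_1^{n+1}f(X_s,X_t)\intd{s}$. For every $\gamma>0$ we have $\E{e^{\gamma T}}\le3\exp(C\gamma^2B^2n\log n)$. This follows from Theorem~\ref{ThmMain} if $\gamma Bn\ge1$, and from $e^{\gamma T}\le e$ otherwise. Apply Markov's inequality with $\gamma=\epsilon/(2CB^2\log n)$, and repeat the argument for $-f$.
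\end{proof}

The constants do not depend on $f$, so $f$ may vary with $n$. Whenever $\epsilon\ge B/\log\log n$, and hence for fixed $\epsilon/B$ and all large $n$, our bound is at most
\[
a_1\exp\left(-a_2\frac{\epsilon n}{B\log n\log\log n}\right)\qquad\text{with }a_1=6\text{ and }a_2=\frac1{4C}.
\]
This is the bound in Corollary 3.3 of \cite{krebs2017}. For fixed $\epsilon/B$, Corollary~\ref{CorTail} improves its exponent by a factor of order $\log\log n$. That corollary is stated without a restriction on $\epsilon$, but one is needed if $a_1$ and $a_2$ are to be independent of $\epsilon$. Indeed, take independent symmetric signs, $f(y,x)=y$ and $\epsilon=n^{-1/2}$. The probability then has a positive limit by the central limit theorem, whereas the last displayed expression tends to zero for any $a_1,a_2>0$.

If $f$ does not depend on its second argument, Corollary~\ref{CorTail} has the same order as Corollary 12 of \cite{merlevede2009}.

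\end{document}
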